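\documentclass{article}
\usepackage{amsmath}
\usepackage{amssymb}

\begin{document}

\title{Updating Probabilities: a Short Proof of Uniqueness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Caticha and Giffin that locality,
coordinate invariance, consistency for independent subsystems and agreement
with statistical mechanics leave the logarithmic relative entropy as the
only tool for updating probabilities. We also correct an intermediate claim
of theirs: besides the R\'enyi--Tsallis entropies, the first three
requirements admit the mixtures of the logarithmic entropy with its reverse.
One canonical distribution eliminates all of these alternatives.
\end{abstract}

\section{Introduction}

The method of Maximum relative Entropy (ME) \cite{SJ,Skilling,Caticha03}
revises a prior by choosing, among the distributions that obey some new
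constraints, the one of largest entropy. Which entropy should be used?
Caticha and Giffin \cite{CG} answered in three steps. They argued that
consistency for subsystems known to be independent leaves only a family
$S_\eta$, equivalent to the entropies of R\'enyi and Tsallis; that $\eta$ is
the same for all systems; and that the success of statistical mechanics
fixes $\eta=0$, the logarithmic entropy. We have two aims: to reach their
conclusion by a much shorter route, and to repair the first step, which is
false as stated.

That the $S_\eta$ survive this form of the independence axiom was pointed
out by Karbelkar \cite{Karbelkar} and Uffink \cite{Uffink}. The difficulty
is to find everything that survives. The argument in \cite{CG} passes
through a functional derivative, two unknown auxiliary functions, a
nonlinear functional-differential equation and a third-order differential
equation. Caticha's later derivation \cite{Caticha21} uses a stronger axiom,
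under which the product posterior must also beat correlated competitors.
Jizba and Korbel \cite{JK} treat the weak axiom, but for entropies
$\sum_i g(p_i)$ that involve no prior. Cruz, Calmon and Yu \cite{CCY}
classify the $f$-divergences whose value on a product is a function of the
values on the factors. They obtain the same list as we do below, mixtures
included, by determining the composition law, solving a quadratic functional
equation for a symmetrized divergence, and then undoing the symmetrization.

Our proof has two ingredients. The first is that an entropy is determined,
up to three constants, by the posteriors it selects. The independence axiom
therefore says that certain functions lie in a three-dimensional vector
space. The second is that differences and limits stay in that space, and a
single second difference yields the whole classification. No functional
equation is quoted, and the only one to be solved is $h(zy)=h(z)h(y)$.

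\section{Entropy as a ranking of posteriors}

A system is a continuous variable $x$ with a prior density $q(x)>0$. We say
that an entropy \emph{selects} the posterior $p$ if $p$ is its unique
maximizer among the normalized densities $P$ that satisfy the constraints.
The first two axioms are the following.

\medskip\noindent\textbf{Axiom 1: Locality.} \emph{Constraints that are
silent about how probability is shared within a region $D$ lead to a
posterior with $p(x|D)=q(x|D)$.}

\medskip\noindent\textbf{Axiom 2: Coordinate invariance.} \emph{Relabeling
the points $x$ has no effect on the ranking.}

\medskip\noindent On the basis of these axioms, Caticha and Giffin take from
\cite{Caticha03} the form
\begin{equation}
S_\Phi[P,q]=\int dx\,q(x)\,\Phi\!\left(\frac{P(x)}{q(x)}\right),
\label{form}
\end{equation}
and we start from the same point. The candidates $P$ are those for which the
integral converges, with $\Phi(0)$ read as a limit. We take $\Phi$ to be
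twice differentiable on $(0,\infty)$. (Three derivatives are used in
\cite{CG}. A remark in Section \ref{different} shows that continuity is
enough.)

Let
\begin{equation}
V_\Phi=\{A\Phi(y)+By+C:\ A,B,C\in\mathbb{R}\}.
\end{equation}
The members with $A>0$ rank distributions exactly as $\Phi$ does, and we
call them \emph{equivalent} to $\Phi$.

Call $P$ a \emph{step distribution} if $P/q$ takes finitely many values, all
positive. One family of these will be used twice. Given $z>0$, put
$w=1/(2z+2)$ and cut the space into three cells of prior probabilities $w$,
$w$ and $1-2w$. For $0\le\epsilon<z$ define the normalized density
$p_{z,\epsilon}$ by
\begin{equation}
p_{z,\epsilon}/q\;=\;z+\epsilon,\quad z-\epsilon,\quad 1/z
\qquad\text{on the three cells.}  \label{test}
\end{equation}
Let $D$ be the union of the first two cells and constrain $P$ to equal $q/z$
outside $D$. By Axiom 1, $p_{z,0}$ is preferred to every $p_{z,\epsilon}$
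with $\epsilon>0$, that is,
$\Phi(z+\epsilon)+\Phi(z-\epsilon)<2\Phi(z)$. Hence \emph{$\Phi$ is strictly
concave}. Conversely, by Jensen's inequality, every strictly concave $\Phi$
satisfies Axiom 1.

Next we show that the posteriors determine the entropy. The device of
tailoring a constraint to a prescribed posterior is also used in \cite{JK}.

\medskip\noindent\textbf{Lemma.} \emph{Let $\Phi$ be strictly concave and
let $\Psi$ be differentiable. Suppose that whenever $S_\Phi$ selects a step
distribution $p$ under a constraint $\int dx\,fP=F$, this $p$ also maximizes
$S_\Psi$ among the step distributions obeying that constraint. Then
$\Psi\in V_\Phi$.}

\medskip\noindent\emph{Proof.} Fix $y>0$. Since $\frac12<1<2$, there is a
normalized $p$ for which $p/q$ equals $\frac12$, $2$ and $y$ on three cells
of suitable positive prior probabilities. Put $f=\Phi'(p/q)$. A strictly
concave function lies below its tangents, so
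\[
S_\Phi[P,q]\le S_\Phi[p,q]+\int dx\,f\,(P-p),
\]
with equality only for $P=p$. Thus $S_\Phi$ selects $p$ under the constraint
$\int dx\,fP=\int dx\,fp$, and so $p$ maximizes $S_\Psi$ too. Varying the
three values of $P/q$, we get Lagrange multipliers $A$ and $B$ with
\[
\Psi'(t)=A\Phi'(t)+B\qquad\text{for }t=\tfrac12,\ 2,\ y.
\]
Because $\Phi'(\frac12)\ne\Phi'(2)$, the first two equations fix $A$ and $B$
independently of $y$. Integrating the third gives $\Psi\in V_\Phi$.
\hfill$\square$

\section{The independence axiom}

\noindent\textbf{Axiom 3: Consistency for independent subsystems.}
\emph{Let two systems be known to be independent, and let constraints
$\mathcal{C}_1$ and $\mathcal{C}_2$ separately update their priors $q_1,q_2$
to $p_1,p_2$. Then, among the products $P_1P_2$ that obey both constraints,
the entropy of the composite system relative to $q_1q_2$ selects $p_1p_2$.}

\medskip\noindent Each system, simple or composite, is allowed its own
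function $\Phi$. As in \cite{CG}, we suppose that for any two systems there
is a third, sufficiently remote, that is independent of each.

The axioms alone do not single out one entropy, and \cite{CG} adds the
empirical premise that thermal systems are correctly described by Jaynes'
method \cite{Jaynes}. We need only one instance of that premise.

\medskip\noindent\textbf{Calibration.} \emph{For some system, a constraint
on the expected energy updates $q$ to a canonical distribution
$p=q\,e^{-\beta E}/Z$, where $\beta\neq0$ and $E(x)$ is not almost
everywhere confined to two values.}

\medskip\noindent A classical dipole in a field, with a uniform prior and at
one temperature, will do. The main result of \cite{CG} now reads as follows.

\medskip\noindent\textbf{Theorem.} \emph{If entropies of the form
(\ref{form}) satisfy Axioms 1--3, then the functions $\Phi$ of all systems
are equivalent. Given the calibration, the entropy of every system is
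equivalent to}
\begin{equation}
S_0[P,q]=-\int dx\,P(x)\log\frac{P(x)}{q(x)}. \label{log}
\end{equation}

\subsection{Identical subsystems}\label{same}

Suppose first that the two subsystems and their composite share one function
$\Phi$. Their spaces and priors need not agree. The $\eta$-entropies are
\begin{equation}
S_\eta[P,q]=\frac{1}{\eta(\eta+1)}
\left(1-\int dx\,P^{\eta+1}q^{-\eta}\right),\qquad\eta\ne0,-1,  \label{eta}
\end{equation}
together with $S_0$ and its reverse, $S_{-1}[P,q]=S_0[q,P]$.

\medskip\noindent\textbf{Proposition.} \emph{The entropy $S_\Phi$ satisfies
the axioms if and only if it is equivalent to some $S_\eta$ with
$\eta\ne0,-1$, or to a mixture $aS_0+bS_{-1}$ with $a,b\ge0$ not both zero.}

\medskip\noindent It is convenient to describe an entropy by the function
\begin{equation}
h(y)=-y^2\Phi''(y),
\end{equation}
which determines $\Phi$ up to an affine term. By strict concavity $h$ is
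nonnegative and not identically zero. The entropy $S_\eta$ has
$h=y^{\eta+1}$ for every $\eta$, and the mixture, for which
$\Phi=-ay\log y+b\log y$, has $h=ay+b$.

Following \cite{CG}, we let the constraints fix the second posterior
completely. If $p_2/q_2$ could be any constant $z$, the lemma would give
$\Phi(zy)\in V_\Phi$. Scale invariance of this kind is the classical route
to power laws \cite{HLP}, and it has been used for entropies in
\cite{Csiszar,TLV,JK}. But normalization forbids every constant other than
$1$. The new step is to isolate one value of $p_2/q_2$ by a second
difference.

\subsubsection*{Proof}

Let $\mathcal{C}_2$ fix $P_2=p_{z,\epsilon}$, as in eq.(\ref{test}). For any
step distribution $P_1$ the joint entropy is
$S_\Phi[P_1P_2,q_1q_2]=S_{\Psi_\epsilon}[P_1,q_1]$, where
\[
\Psi_\epsilon(y)=w\,\Phi(zy+\epsilon y)+w\,\Phi(zy-\epsilon y)
+(1-2w)\,\Phi(y/z).
\]
By Axiom 3 and the lemma, $\Psi_\epsilon\in V_\Phi$. A finite-dimensional
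space of functions is closed under pointwise limits, and
\[
\frac{\Psi_\epsilon(y)-\Psi_0(y)}{w\epsilon^2}\;\longrightarrow\;
y^2\Phi''(zy)=-\frac{h(zy)}{z^2}\qquad(\epsilon\to0).
\]
Therefore
\begin{equation}
y\mapsto h(zy)\quad\text{belongs to }V_\Phi\text{ for every }z>0.
\label{key}
\end{equation}

If $h$ is affine, $h=ay+b$, then $a,b\ge0$ because $h\ge0$, and we have a
mixture.

If $h$ is not affine, eq.(\ref{key}) with $z=1$ shows that $h$ is
differentiable and that $\Phi$ is a multiple of $h$ plus an affine function.
Then eq.(\ref{key}) holds with $\Phi$ in place of $h$,
\[
\Phi(zy)=A(z)\Phi(y)+B(z)y+C(z).
\]
Applying $-y^2\partial_y^2$ gives $h(zy)=A(z)h(y)$. In particular
$h(z)=A(z)h(1)$, so $h(1)>0$ and we may rescale $\Phi$ to make $h(1)=1$. Then
\[
h(zy)=h(z)h(y).
\]
Differentiating in $y$ at $y=1$ gives $zh'(z)=h'(1)h(z)$. Hence
$h(z)=z^{\eta+1}$ with $\eta=h'(1)-1$, and we have an $\eta$-entropy.

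Conversely, all the listed entropies have the form (\ref{form}) with $\Phi$
strictly concave. The mixtures are additive over products, and the entropy
(\ref{eta}) is a strictly increasing function of the additive quantity
$-\frac{1}{\eta(\eta+1)}\log\int dx\,P^{\eta+1}q^{-\eta}$. In either case
the joint maximization splits into the two separate ones, which is Axiom 3.
\hfill$\square$

\subsubsection*{The missing solutions}

It is asserted in \cite{CG} that only the $S_\eta$ survive. The mixtures
with $a,b>0$ are counterexamples: $ay+b$ is not a multiple of a power, so by
the lemma they update differently from every $S_\eta$. As additive
divergences they have long been known \cite{Johnson}.

They are lost in \cite{CG} when $p_2$ is varied. The identity being varied
holds for each $x_1$ separately, so the multiplier $\alpha_2$ that preserves
the normalization of $p_2$ may depend on $x_1$. It is treated as independent
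of $x_1$, which leads to
\[
\Phi'(y_1y_2)+y_1y_2\Phi''(y_1y_2)=A(y_2)\Phi'(y_1)+B(y_2),
\qquad y_i=p_i/q_i.
\]
For a mixture the left side equals $\Phi'(y_1)-a(1+\log y_2)-b/y_1$, and the
last term is the one omitted. As we now show, the final conclusion of
\cite{CG} is unharmed.

\subsection{Non-identical subsystems}\label{different}

We turn to the theorem. Let two independent systems and their composite have
the functions $\Phi_1$, $\Phi_2$ and $\Phi_{12}$, and let $\mathcal{C}_2$
fix $P_2=q_2$. Since
\[
S_{\Phi_{12}}[P_1q_2,q_1q_2]=S_{\Phi_{12}}[P_1,q_1],
\]
Axiom 3 and the lemma give $\Phi_{12}\in V_{\Phi_1}$. Both functions are
strictly concave, so they are equivalent. By symmetry $\Phi_{12}$ is also
equivalent to $\Phi_2$. Two systems that are not independent are compared,
as in \cite{CG}, through a remote third one. Thus one function $\Phi$ serves
all systems, and the proposition applies to it.

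Now use the calibration. The Lagrange condition at the canonical
distribution, obtained from variations supported where $E$ is bounded, is
$\Phi'(p/q)=\lambda E+\alpha$ almost everywhere. Since $E$ is an affine
function of $u=\log(p/q)$, the function $\Phi'(e^u)$ meets a straight line at
three distinct values of $u$. By Rolle's theorem its derivative,
\[
\frac{d}{du}\Phi'(e^u)=-\frac{h(y)}{y},\qquad y=e^u,
\]
takes some value twice. But $h(y)/y$ is proportional to $y^\eta$ or to
$a+b/y$, and these are one-to-one unless $\eta=0$ or $b=0$, respectively.
Hence $h(y)\propto y$ and the entropy is equivalent to $S_0$. This proves
the theorem. \hfill$\square$

\medskip\noindent\textbf{Remark 1.} The proposition is what allows a single
canonical distribution to suffice. Suppose one grants instead that some
system is updated as $S_0$ prescribes under \emph{every} expected-value
constraint. The lemma, applied to $-y\log y$, then makes the entropy of that
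system equivalent to $S_0$, and the first paragraph above extends this to
all systems. On this reading of the empirical premise Section \ref{same} can
be skipped altogether.

\medskip\noindent\textbf{Remark 2.} It is enough that the functions $\Phi$
be continuous, by the standard device of smoothing through integration
\cite{Aczel}. Strict concavity follows as before, and the lemma holds for
continuously differentiable $\Psi$ with the right derivative of $\Phi$ in
place of $\Phi'$. For $0<\delta<1$ fix $P_2$ so that $P_2/q_2$ is uniformly
distributed on $[1-\delta,1+\delta]$ under $q_2$. Axiom 3 and the lemma then
place the strictly concave function
\[
\Psi^\delta(y)=\frac{1}{2\delta y}\int_{(1-\delta)y}^{(1+\delta)y}dt\,\Phi_{12}(t)
\]
in $V_{\Phi_1}$, and with it its limit $\Phi_{12}$ as $\delta\to0$. So
$\Phi_1$, $\Phi_{12}$ and $\Psi^\delta$ are equivalent. As $\Psi^\delta$ has
one more continuous derivative than $\Phi_{12}$, all three are infinitely
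differentiable.

\section{Bayes updating}

A second result of \cite{CG}, which goes back to Williams \cite{Williams}
(see also \cite{DZ}), is that ME contains the rules of Bayes and Jeffrey. For
completeness we recall the standard argument. Let $q(x,\theta)$ be a joint
prior for data and parameters, and constrain the marginal of $x$ to be a
given $P_D$ of finite entropy. The product rule gives
\[
S_0[P,q]=S_0[P_D(x),q(x)]+\int dx\,P_D(x)\,S_0[P(\theta|x),q(\theta|x)].
\]
The first term is fixed. The second is at most zero, and vanishes only when
$P(\theta|x)=q(\theta|x)$ for $P_D$-almost every $x$. Therefore
\[
p(\theta)=\int dx\,P_D(x)\,q(\theta|x),
\]
which is Jeffrey's rule. Concentrating $P_D$ at an observed value $X$ gives
Bayes' rule, $p(\theta)=q(\theta|X)$. For discrete data this is a special
case. For continuous data it is the limit as the support of $P_D$ shrinks to
$X$, provided $q(\theta|x)$ is continuous in $x$ there.

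\section{Conclusions}

The uniqueness of the logarithmic entropy follows from two choices of the
second subsystem in the independence axiom. Leaving it at its prior shows
that all systems share one entropy. Perturbing it on two cells shows that
$-y^2\Phi''(y)$ is either a power or an affine function. The affine case
contains entropies that were overlooked in \cite{CG}, but they fail the same
test as those of R\'enyi and Tsallis: none reproduces a canonical
distribution with $\beta\ne0$ and more than two energy levels.

\end{document}
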